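\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ctot}{C_{\mathrm{total}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{A Short Proof of the Revenue Guarantee for EV Charging Scheduling
in Multiple Parking Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A microgrid with limited peak capacity has to choose which electric
vehicles (EVs) to charge. For $m$ stations and EVs that are all present
from the first time slot, Alinia, Hajiesmaili and Crespi gave the Smart
Charging Scheduling (SCS) algorithm, with approximation ratio
$1+\sum_j\frac{C_j}{C_j-K_j}\cdot\frac{s}{s-1}$. Here $C_j$ is the peak
limit of station $j$, $K_j<C_j$ is its largest charging rate, and $s>1$ is
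the deadline slackness. Their proof uses dual fitting and two inequalities
imported from cloud scheduling. We give a self-contained proof of three
short steps, with no dual program and no use of the rule that places energy
in time slots. It yields the smaller ratio $1+\frac{s}{s-1}$. SCS tests
only the local peak limits, so its schedule is guaranteed to be feasible
when these sum to at most the global limit. For the other case we add the
global limit to the test. If no charging rate exceeds that limit, the same
steps give a feasible schedule with ratio at most $1+\frac{2s}{s-1}$, and
the original guarantee again follows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Charging a fleet of electric vehicles (EVs) adds a large load to a
microgrid, whose electricity bill depends heavily on its peak demand. This
load can be postponed, since a parked EV only has to be ready when its
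owner returns. An operator can therefore cap the peak of each parking
station and of the whole microgrid, and then schedule the most profitable
requests that fit under the caps.

\subsection{EV Charging Scheduling in Microgrids}

Alinia, Hajiesmaili and Crespi~\cite{Alinia} studied this problem when all
EVs are present at the start and only complete charges earn revenue. Their
Smart Charging Scheduling (SCS) algorithm admits EVs greedily by value per
unit of energy and then tries some profitable exchanges. Their main result
\cite[Theorem IV.1]{Alinia} is that SCS has approximation ratio
\begin{equation}
\alpha=1+\sum_{j=1}^m\frac{C_j}{C_j-K_j}\cdot\frac{s}{s-1},
\label{eq:alpha}
\end{equation}
where station $j$ has peak limit $C_j$ and largest charging rate
$K_j<C_j$, and $s>1$ is the slackness of the deadlines.

The proof in~\cite{Alinia} dualizes a strengthened linear program, builds
a dual solution with a covering subroutine, and pays for that solution
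through auxiliary charging variables. The two inequalities that justify
the payment are quoted from Jain et al.~\cite{Jain}.

\subsection{Problem and Contributions}

Our aim is to prove~\eqref{eq:alpha} directly. The idea is that an EV is
rejected only if its deadline is early relative to the energy already
sold at its station. No schedule can deliver much energy before such an
early deadline. We make the following contributions.

\begin{itemize}
\item For $s>1$ and $K_j\le C_j$, we show that SCS earns at least the
optimum divided by $1+\frac{s}{s-1}$ (Theorem~\ref{thm:main}). This
implies~\eqref{eq:alpha} and removes the dependence on $m$, $C_j$ and
$K_j$. The proof uses no outside result.

\item The admission test printed in~\cite{Alinia} ignores the global peak
limit $\Ctot$, which is harmless when $\sum_jC_j\le\Ctot$. We also analyze
the version that enforces this limit. If in addition $K_j\le\Ctot$ for all
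$j$, it is feasible and has ratio $1+\min\{m,2\}\frac{s}{s-1}$
(Theorem~\ref{thm:global}), which is again at most $\alpha$.
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:rel} discusses earlier analyses and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} recalls SCS
and contains the proofs. Section~\ref{sec:examples} compares the bounds on
examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:rel}

\subsection{Scheduling in the Single Station Scenario}

A single station is equivalent to a computing cluster of capacity $C$ that
runs deadline jobs with parallelism at most $k$. For that problem, Jain et
al.~\cite{Jain} proved by dual fitting that a greedy algorithm with
right-to-left placement has ratio $\frac{C}{C-k}\cdot\frac{s}{s-1}$. The
idea that slackness turns a rejection into evidence of high load comes
from their work.

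The closest analysis without duality is that of Wu and Loiseau~\cite{Wu}.
They show that a greedy algorithm has a good ratio if its allocation has
two structural features, which they prove by passing to a relaxed
scheduling problem. They then design an allocation procedure with these
features and obtain the ratio $\frac{s}{s-1}$. That ratio is smaller than
ours, but it concerns their algorithm and a single station. We need no
structure in the allocation: the load bound follows from the admission
test alone, through inequality~\eqref{eq:chord} below.

Our last step, from prefixes of a sorted list to total value, is the
classical summation by parts for greedy algorithms; see Korte and
Hausmann~\cite{Korte}. Loiseau and Wu~\cite{Loiseau} also compare such
prefixes in order to avoid dual fitting, for online scheduling on one
machine.

\subsection{Scheduling in the Multiple Station Scenario}

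The model, the SCS algorithm and the bound~\eqref{eq:alpha} are due
to~\cite{Alinia}. Alinia et al.~\cite{AliniaJ} later studied local and
global peak limits with online arrivals, for both partial and complete
charging. We consider only the offline model of~\cite{Alinia}, and we know
of no earlier direct proof of~\eqref{eq:alpha}.

\section{System Model}
\label{sec:model}

There are $m$ stations, $n$ EVs and time slots $1,\dots,T$. EV $i$ is
parked at station $P(i)$ from slot $1$ through its deadline
$d_i\in\{1,\dots,T\}$. It can take at most $k_i$ units of energy per slot,
and it pays $v_i>0$ if it receives its whole demand $D_i>0$. In each slot,
station $j$ may supply at most $C_j>0$ units, and all stations together at
most $\Ctot>0$ units. Let $K_j=\max_{P(i)=j}k_i$. Throughout, we assume
\begin{equation}
s>1,\qquad D_i\le\frac{k_id_i}{s},\qquad K_j\le C_j
\label{eq:assume}
\end{equation}
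for all $i$ and $j$. The middle condition is the slackness assumption
of~\cite{Alinia}. The other two are already needed for~\eqref{eq:alpha} to
be meaningful. We write
\[
\sigma=\frac{s}{s-1},\qquad \rho_i=\frac{v_i}{D_i}.
\]

\subsection{Problem Formulation}

Let $y_i(t)\ge0$ be the energy given to EV $i$ in slot $t$, with
$y_i(t)=0$ for $t>d_i$. We compare against the optimum $\OPT$ of the
fractional problem
\begin{align}
\max\quad&\textstyle\sum_i\rho_i\sum_t y_i(t)\nonumber\\
\text{s.t.}\quad&\textstyle\sum_t y_i(t)\le D_i &&\forall i,
\label{eq:demand}\\
&\textstyle\sum_{i:P(i)=j}y_i(t)\le C_j &&\forall t,j,\label{eq:local}\\
&\textstyle\sum_i y_i(t)\le\Ctot &&\forall t.\label{eq:total}
\end{align}
This is the relaxation $Z$ of~\cite{Alinia} without its rate constraints.
Hence $\OPT$ is at least the optimum of $Z$, and at least the revenue of
every feasible schedule. Fix an optimal solution $y^*$ and put
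$x_i=\sum_t y_i^*(t)$, so that $\OPT=\sum_i\rho_ix_i$.

\section{Scheduling Algorithm}
\label{sec:alg}

\subsection{SCS Algorithm}

Let $W(t,j)$ be the current load of station $j$ in slot $t$, and let
$\bar W(t,j)=C_j-W(t,j)$ be its free capacity. We say that EV $i$
\emph{fits} if
\begin{equation}
\sum_{t\le d_i}\min\{\bar W(t,P(i)),k_i\}\ge D_i.
\label{eq:test}
\end{equation}
Algorithm~\ref{alg:scs} restates SCS. It leaves out the dual variables and
the covering subroutine of~\cite{Alinia}, which do not affect the schedule.

\begin{algorithm}
\caption{SCS~\cite{Alinia}, without dual bookkeeping}
\label{alg:scs}
\DontPrintSemicolon
$y\leftarrow0$; number the EVs so that $\rho_1\ge\dots\ge\rho_n$\;
\tcp{Phase 1: greedy admission}
\For{$i=1,\dots,n$}{
  \lIf{$i$ fits}{select $i$; SmartAllocate($i$)}
}
\tcp{Phase 2: ReConsider}
\For{$i=1,\dots,n$}{
  \If{$i$ is not selected}{
    $L\leftarrow\emptyset$\;
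    \For{$h=i-1,\dots,1$}{
      \If{$h$ is selected, $P(h)=P(i)$ and $v_h+\sum_{g\in L}v_g<v_i$}{
        add $h$ to $L$\;
      }
    }
    \If{$i$ would fit with $L$ removed}{
      remove $L$; select $i$; SmartAllocate($i$)\;
    }
  }
}
\end{algorithm}

SmartAllocate($i$) visits the slots $t\le d_i$ in order of decreasing free
capacity, with ties going to later slots. In each it assigns
$\min\{\bar W(t,P(i)),k_i\}$ units, until EV $i$ has received $D_i$. The
last amount is truncated, as~\eqref{eq:demand} requires. The order of the
slots plays no role below.

\subsection{Analysis}

Every allocation follows a successful test~\eqref{eq:test}. Thus each
selected EV is fully charged by its deadline, within its rate limit and
the local peak limit. If $\sum_jC_j\le\Ctot$, the global limit holds as
well. Section~\ref{sec:global} treats the other case.

Let $S$ be the set of EVs selected in Phase~1. We call these EVs
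\emph{accepted} and the others \emph{rejected}. Each exchange in Phase~2
removes less value than it adds, so the final revenue $\ALG$ satisfies
$\ALG\ge\sum_{i\in S}v_i$.

\begin{theorem}
\label{thm:main}
Under~\eqref{eq:assume}, the revenue of SCS satisfies
$\OPT\le\big(1+\frac{s}{s-1}\big)\ALG$.
\end{theorem}

\begin{proof}
Fix $\ell\le n$ and consider only the EVs $1,\dots,\ell$. Let $A_j$ be the
total demand of the accepted ones at station $j$.

\emph{Step 1: rejected EVs have early deadlines.}
Suppose EV $i\le\ell$ is rejected at station $j$, and look at the loads
when it is tested. Both $\bar W(t,j)$ and $k_i$ lie in $[0,C_j]$, so
\begin{equation}
\min\{\bar W(t,j),k_i\}\ge\frac{k_i\bar W(t,j)}{C_j}
=k_i\Big(1-\frac{W(t,j)}{C_j}\Big).
\label{eq:chord}
\end{equation}
Sum over $t\le d_i$. Since $\sum_tW(t,j)\le A_j$ and the
test~\eqref{eq:test} fails,
\[
k_i\Big(d_i-\frac{A_j}{C_j}\Big)<D_i\le\frac{k_id_i}{s},
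\qquad\text{so}\qquad d_i<\frac{\sigma A_j}{C_j}.
\]

\emph{Step 2: comparing energy.}
By Step~1, $y^*$ can serve the rejected EVs of station $j$ only in slots
$t<\sigma A_j/C_j$. By~\eqref{eq:local}, it gives them at most
$\sigma A_j$ in total. By~\eqref{eq:demand}, it gives the accepted ones at
most $A_j$. Adding over the stations,
\begin{equation}
\sum_{i\le\ell}x_i\le(1+\sigma)\sum_{i\le\ell,\ i\in S}D_i.
\label{eq:prefix}
\end{equation}

\emph{Step 3: comparing revenue.}
Put $\rho_{n+1}=0$. Multiply~\eqref{eq:prefix} by
$\rho_\ell-\rho_{\ell+1}\ge0$ and sum over $\ell=1,\dots,n$. As
$\sum_{\ell\ge i}(\rho_\ell-\rho_{\ell+1})=\rho_i$, we get
\[
\OPT=\sum_i\rho_ix_i\le(1+\sigma)\sum_{i\in S}\rho_iD_i
\le(1+\sigma)\ALG.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem IV.1]{Alinia}}]
If $K_j<C_j$ for all $j$, then $\OPT\le\alpha\,\ALG$, with $\alpha$ as
in~\eqref{eq:alpha}.
\end{corollary}

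\begin{proof}
Each factor $C_j/(C_j-K_j)$ is at least $1$, so
$\alpha\ge1+m\sigma\ge1+\sigma$.
\end{proof}

\subsection{Enforcing the Global Peak Constraint}
\label{sec:global}

The revenue bound above holds for every $\Ctot$, but the schedule of SCS
can violate~\eqref{eq:total} when $\sum_jC_j>\Ctot$. To prevent this, let
$W(t)=\sum_jW(t,j)$ and run Algorithm~\ref{alg:scs} with
\[
\bar W(t,j)=\min\{C_j-W(t,j),\ \Ctot-W(t)\}.
\]
We call this version SCS-G. Every allocation now respects both limits, so
its schedule is always feasible. As before, $\ALG\ge\sum_{i\in S}v_i$.

\begin{theorem}
\label{thm:global}
Assume~\eqref{eq:assume} and $K_j\le\Ctot$ for all $j$. Then the revenue
of SCS-G satisfies
$\OPT\le\big(1+\min\{m,2\}\frac{s}{s-1}\big)\ALG$.
\end{theorem}

\begin{proof}
For $m=1$, this is Theorem~\ref{thm:main} with peak limit
$\min\{C_1,\Ctot\}$. For $m\ge2$, define $\ell$ and $A_j$ as before, and
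put $A=\sum_jA_j$ and $\tau=\sigma A/\Ctot$.

Let EV $i\le\ell$ be rejected at station $j$. Applying~\eqref{eq:chord} to
each of the two limits gives
\begin{align*}
\min\{\bar W(t,j),k_i\}
&\ge k_i\min\Big\{1-\frac{W(t,j)}{C_j},\,1-\frac{W(t)}{\Ctot}\Big\}\\
&\ge k_i\Big(1-\frac{W(t,j)}{C_j}-\frac{W(t)}{\Ctot}\Big).
\end{align*}
Summing over $t\le d_i$ as in Step~1 yields $d_i<\tau+\sigma A_j/C_j$.

View slot $t$ as the interval $(t-1,t]$, during which $y^*$ delivers
energy at a constant rate. Up to time $\tau$, it delivers at most
$\Ctot\tau=\sigma A$ in total. After time $\tau$, the rejected EVs of
station $j$ remain for a time of at most $\sigma A_j/C_j$, so they receive
at most $\sigma A_j$. Hence the rejected EVs among $1,\dots,\ell$ receive
at most $2\sigma A$, and the accepted ones at most $A$. This
is~\eqref{eq:prefix} with $1+2\sigma$ in place of $1+\sigma$, and Step~3
finishes the proof.
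\end{proof}

Since $\alpha\ge1+m\sigma$, the guarantee~\eqref{eq:alpha} holds for SCS-G
too. The added hypothesis is automatic if no local limit exceeds the global
one.

\section{Numerical Examples}
\label{sec:examples}

\subsection{Comparing the Bounds}

The default simulation setting of~\cite{Alinia} has $m=4$, $C_j=125$,
$\Ctot=500$, $s=1.5$ and charging rates up to $20$. With $K_j=20$,
formula~\eqref{eq:alpha} gives about $15.3$, whereas
Theorem~\ref{thm:main} gives $4$. If $\Ctot$ is lowered to any value of at
least $20$, Theorem~\ref{thm:global} gives $7$ for SCS-G.

\subsection{The Effect of the Slackness Parameter}

Wu and Loiseau~\cite{Wu} showed that greedy admission by value density
cannot beat the ratio $\sigma$. The following example shows that Phase~2
does not change this. Take one station with $C_1=\Ctot=1$, a large $T$,
and $q=\lfloor T/\sigma\rfloor+1$. There are $q$ EVs with
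\[
(v_i,D_i,k_i,d_i)=(1+1/T,\ 1,\ 1,\ q)
\]
and $T$ EVs with $(v_i,D_i,k_i,d_i)=(1,\ 1,\ s/T,\ T)$.
Conditions~\eqref{eq:assume} hold once $q\ge s$.

The first group fills slots $1,\dots,q$. Each EV of the second group is
then rejected, because $(T-q)s/T<1$, and it is worth too little to
displace any other EV. Serving only the second group, at rate $1/T$ each,
would earn $T$. The ratio is therefore at least $T/(q(1+1/T))$, which
tends to $\sigma$. So Theorem~\ref{thm:main} is within an additive $1$ of
the worst case of SCS under~\eqref{eq:assume}.

\subsection{Charging Rates Above the Global Limit}

The hypothesis $K_j\le\Ctot$ cannot be dropped from
Theorem~\ref{thm:global}. Let $T=m=1$, $\Ctot=M\ge3$ and $C_1=2sM$. Take
three EVs with $(v_i,D_i)=(2,1),(M,M),(\frac12,1)$ and $k_i=sD_i$. SCS-G
accepts the first and the third. The second still does not fit when the
first is removed. The revenue is $\frac52$, while the second EV alone
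would earn $M$.

\section{Conclusion}
\label{sec:conclusion}

The revenue guarantee of SCS follows from a bound on the deadlines of
rejected EVs and one summation by parts. For EVs present from the first
slot, slackness $s>1$ and rates within the local limits, this gives the
ratio $1+\frac{s}{s-1}$ for any number of stations. When the global limit
is enforced and no rate exceeds it, the ratio is at most
$1+\frac{2s}{s-1}$. Neither proof depends on where the energy of an
accepted EV is placed, so valley filling may be replaced by any other
feasible placement rule without losing these guarantees.

\end{document}
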